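\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\trans}{\mathit{trans}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}

\title{The Limits of Substitution in Boolean Hedonic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Aziz, Harrenstein, Lang, and Wooldridge characterise solution concepts for Boolean hedonic games by combining substitution instances of the players' goals. For $n$ players, their formula for the core ranges over all $2^n$ groups. We ask how far this method can be taken if subformulas may be shared and the construction may depend arbitrarily on the game. Counting each connective and each substitution as one step, we show that $2^{n/2}$ steps suffice for the core and are necessary in the worst case, up to polynomial factors. If auxiliary variables are allowed, $2^{n/2}$ is the answer for Pareto optimality, in the same sense. We also show that, for formulas written out in full, the known characterisation of envy-freeness and its analogue for Nash stability have worst-case optimal length up to a logarithmic factor, for games of length between $2n$ and $2^{n/10}$.
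\end{abstract}

\section{Introduction}

In a Boolean hedonic game, each of $n$ players has a propositional formula, her goal, which says which coalitions she would be happy to belong to. \citet{AHLW15} introduced these games and showed that their solutions can be described in the same language as the goals. Their method is substitution: to say that a player would be satisfied after a deviation, one replaces the variables of her goal by formulas describing that deviation. A Boolean combination of such instances defines the stable partitions, and it can be handed to a SAT solver.

The resulting formulas vary greatly in size. The one for envy-freeness is longer than the game by a factor of order $n$. The one for the core has a conjunct for each of the $2^n$ groups of players. Pareto optimality is described through maximal consistent sets of goals, without a single formula. Later hardness results suggest that group deviations have no polynomial characterisation \citep{Pet16,Pet17}, but they do not say whether all groups have to be enumerated.

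In this paper we give upper and lower bounds on what substitution can achieve. A \emph{substitution scheme} builds a formula line by line. Each line applies a connective to earlier lines or \emph{calls} a goal, that is, substitutes earlier lines into it. The scheme may depend on the game in any way. It is \emph{deterministic} if it uses no existentially quantified auxiliary variables.

Our main result is that the shortest deterministic scheme for the core has worst-case length $2^{n/2}$, up to a factor polynomial in $n$ (Theorems~\ref{thm:core-upper} and~\ref{thm:core-lower}). In particular, the core of every game $G$ is characterised by a formula with $O(2^{n/2}(|G|+n^5))$ distinct subformulas. More generally, with a budget of $q$ calls, where $2n\le q\le 2^{n/2}$, the optimal worst-case length is $2^n/q$ up to a polynomial factor.

For schemes with auxiliary variables, we prove that Pareto optimality obeys the same trade-off (Theorems~\ref{thm:census} and~\ref{thm:pareto-lower}). The upper bound also holds for the strict core. For the core, auxiliary variables cannot bring the worst-case length below $2^{n/3}/(40n)$.

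These lower bounds need no complexity assumption, but they concern schemes: a call counts as one line, and the hard games have exponentially long goals. Some restriction is unavoidable at present. Core stability and Pareto optimality can be checked in $\mathsf{coNP}$, so a lower bound on the number of subformulas that is superpolynomial in $n+|G|$ would imply $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

For Nash stability and envy-freeness we obtain a lower bound on arbitrary formulas, written out in full. Games of length at most $s$, where $2n\le s\le 2^{n/10}$, can require length $\Omega(ns/\log s)$, whereas $ns$ always suffices (Proposition~\ref{prop:nash} and Theorem~\ref{thm:nash-lower}).

\section{Preliminaries}

We recall the framework of \citet{AHLW15}. All logarithms are binary.

\paragraph{Partitions and formulas}
Let $N$ be a set of $n\ge2$ players. A \emph{group} is a subset of $N$. For a partition $\pi$ of $N$, the coalition containing $i$ is denoted by $\pi(i)$. The language $L_N$ is built with $\neg,\wedge,\vee,\top,\bot$ from one variable $ij$ for each unordered pair of distinct players. We have $\pi\models ij$ if $\pi(i)=\pi(j)$. Partitions correspond to the valuations satisfying $\trans$, the conjunction of the $O(n^3)$ clauses $\neg ij\vee\neg jl\vee il$.

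We use two measures. The \emph{size} $|\varphi|$ of a formula is its number of distinct subformulas, so that a repeated subformula is paid for once. Its \emph{length} $\|\varphi\|$ is its number of occurrences of variables when it is written out in full.

\paragraph{Boolean hedonic games}
A game $G$ gives each player $i$ a goal $\gamma_i$ in the variables $ij$ with $j\ne i$. We put $|G|=\sum_i|\gamma_i|$ and $\|G\|=\sum_i\|\gamma_i\|$. Player $i$ \emph{approves} a group $T\ni i$ if $\gamma_i$ holds when $ij$ is true exactly for $j\in T\setminus\{i\}$. Every family of groups containing $i$ is the approved family of some goal, so we may specify goals in words. The set of unsatisfied players in $\pi$ is
\[
U(\pi)=\{i\in N:\pi\not\models\gamma_i\}.
\]

\paragraph{Solution concepts}
A group is \emph{unanimous} if it is non-empty and all its members approve it. A group is \emph{free} if it has no unanimous subset. For dichotomous preferences, the usual definitions take the following form. A partition $\pi$ is
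\begin{itemize}
\item \emph{core stable} if $U(\pi)$ is free;
\item \emph{strict core stable} if there is no group $T$ such that $U(\pi)$ contains every member who does not approve $T$ and some member who does;
\item \emph{Pareto optimal} if there is no partition $\pi'$ with $U(\pi')\subsetneq U(\pi)$;
\item \emph{Nash stable} if no $i\in U(\pi)$ approves $\{i\}$ or a group $\pi(j)\cup\{i\}$;
\item \emph{envy-free} if no $i\in U(\pi)$ approves a group $(\pi(j)\setminus\{j\})\cup\{i\}$ with $j\notin\pi(i)$.
\end{itemize}
A formula of $L_N$ \emph{characterises} a solution concept in $G$ if the partitions satisfying it are exactly the solutions.

\begin{example}
We borrow the four-player game of \citet{AHLW15}. Player~1 approves groups of at least three players, and player~2 groups of exactly three. The other goals are $\gamma_3=(31\vee32)\wedge\neg34$ and $\gamma_4=\neg(42\wedge43)$. The unanimous groups are $\{4\}$, $\{1,2,3\}$, and $\{1,2,4\}$. Hence the free groups are the proper subsets of $\{1,2,3\}$.
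\end{example}

\section{Substitution Schemes}

In this section we make precise what it means to characterise a solution concept by substitution.

\paragraph{Syntax}
A \emph{scheme} is a non-empty sequence of lines, each of which is one of the following:
\begin{itemize}
\item a variable $ij$ or a constant;
\item the negation of an earlier line, or the conjunction or disjunction of two earlier lines;
\item a \emph{call} $\Gamma_i\big((\lambda_j)_{j\ne i}\big)$, where $i$ is a player and the $\lambda_j$ are earlier lines;
\item a \emph{guess}, that is, a fresh auxiliary variable named after its line.
\end{itemize}
The \emph{length} of a scheme is its number of lines. A scheme without guesses is \emph{deterministic}. In the terminology of complexity theory, a scheme is a circuit with oracle gates for the goals.

\paragraph{Semantics}
Given a game $G$, each line denotes a formula. A call denotes the result of simultaneously replacing each $ij$ in $\gamma_i$ by the formula denoted by $\lambda_j$. Let $\sigma[G]$ be the formula denoted by the last line of the scheme $\sigma$. We say that $\sigma$ \emph{characterises} a solution concept in $G$ if the solutions are exactly the partitions that satisfy $\sigma[G]$ for some values of the guesses. Nothing is required of $\sigma$ in other games.

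All the characterising formulas of \citet{AHLW15} come from deterministic schemes. Observe that $|\sigma[G]|$ is at most the length of $\sigma$ plus the sum, over all calls, of the size of the goal called. The translation of \citet{Tse68} turns $\sigma[G]\wedge\trans$ into a 3-CNF with $O(|\sigma[G]|+n^3)$ clauses whose models project onto the solutions. If $\sigma$ is deterministic, models and solutions correspond one to one.

\begin{lemma}\label{lem:count}
For $1\le\ell\le2^n$, there are at most $2^{2n^2\ell}$ schemes of length at most $\ell$.
\end{lemma}

\begin{proof}
Each of the $\ell$ positions is unused or is filled in one of at most
$\binom n2+3+2^n+2\cdot4^n+n2^{n(n-1)}<2^{2n^2}$ ways.
\end{proof}

\paragraph{Computing with groups}
A scheme represents a group by $n$ lines, one for the membership of each player. With one call to each goal, it can compute $U(\pi)$ in $O(n^2)$ lines. With one call to each goal and $O(n)$ lines, it can determine which members approve a represented group, and hence whether that group is unanimous.

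We also need sorting. There is a network of $O(m\log^2m)$ comparators that sorts $m$ records \citep{Bat68}. Hence $m\le2^{O(n)}$ records of $O(n)$ bits can be sorted deterministically with $O(n^3m)$ lines and no calls. Records may be \emph{blank}, and blanks are always sorted to the end.

\section{Characterising Solutions}

\paragraph{Core stability}
To decide whether $U(\pi)$ is free, a scheme could test all its subsets or store all minimal unanimous groups. Either can cost nearly $2^n$ lines. Instead, we store a few free groups, chosen so that little remains to be tested. The greedy choice follows an idea of \citet{LW17}.

Given groups $F_1,\dots,F_r$, call a group \emph{uncovered} if it is contained in none of them.

\begin{lemma}\label{lem:greedy}
For every game and integer $k\ge1$, there are free groups $F_1,\dots,F_r$ with $r\le2^n/k$ such that, for every group $X$, the following are equivalent:
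\begin{enumerate}
\item[(i)] $X$ is free;
\item[(ii)] $X$ has fewer than $k$ uncovered subsets, and none of them is unanimous.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with the empty list. As long as some free group has at least $k$ uncovered subsets, append it. Each step covers at least $k$ new groups, so there are at most $2^n/k$ steps. On termination, (i) implies (ii). Every unanimous group is uncovered, because the groups on the list are free. Hence (ii) implies (i).
\end{proof}

It remains to find the uncovered subsets of $X$. Comparing $k$ candidates with $r$ stored groups could again cost $2^n$. The next lemma replaces these tests for containment by tests for equality, which can be carried out together by sorting. Let $\cC_t(X)$ be the family of uncovered $T\subseteq X$ with $|X\setminus T|=t$.

\begin{lemma}\label{lem:levels}
Let $T\subseteq X$ and $|X\setminus T|=t\ge1$. Then $T\in\cC_t(X)$ if and only if
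\begin{enumerate}
\item[(i)] $T\cup\{j\}\in\cC_{t-1}(X)$ for every $j\in X\setminus T$, and
\item[(ii)] $T$ is none of the groups $X\cap F_1,\dots,X\cap F_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $T$ is uncovered, then so are its supersets, and both conditions hold. Suppose instead that $T\subseteq F_m$. Then either $T=X\cap F_m$, which violates (ii), or there is a player $j\in(X\cap F_m)\setminus T$, who violates (i).
\end{proof}

\begin{theorem}\label{thm:core-upper}
For every game $G$ and integer $1\le k\le2^n$, core stability in $G$ is characterised by a deterministic scheme of length $O(n^5k+n^42^n/k)$ that calls each goal $k+1$ times. In particular, it is characterised by a formula of $L_N$ with $O(2^{n/2}(|G|+n^5))$ distinct subformulas.
\end{theorem}

\begin{proof}
The groups of Lemma~\ref{lem:greedy} are built into the scheme as constants. The scheme computes $X=U(\pi)$. For $t=0,\dots,n$, it then computes an array of $k$ slots, intended to list $\cC_t(X)$ without repetition, followed by blanks. It also maintains an alarm bit, which stays raised once it has been raised.

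Array $0$ holds $X$ if $X$ is uncovered, and only blanks otherwise. This takes $O(n(k+r))$ lines. For $t\ge1$, array $t$ is obtained as follows.
\begin{enumerate}
\item For each slot of array $t-1$ and each player $j$, form the record $(T\setminus\{j\},1)$ if the slot holds a group $T\ni j$, and a blank otherwise. Add the records $(X\cap F_m,0)$ for $m=1,\dots,r$.
\item Sort these $kn+r$ records by their group, placing tag $0$ before tag $1$ among records with the same group.
\item In the sorted list, mark position $p$ if it holds a record $(T,1)$, position $p-1$ does not exist or holds a group other than $T$, and position $p+t-1$ exists and also holds $(T,1)$. Blank all unmarked positions.
\item Sort again, and let array $t$ consist of the groups in the first $k$ positions. Raise the alarm if position $k$ is not blank.
\end{enumerate}
Suppose that array $t-1$ lists $\cC_{t-1}(X)$. Every group $T$ with tag $1$ then satisfies $T\subseteq X$ and $|X\setminus T|=t$. Such a group occurs with tag $1$ once for each $j\in X\setminus T$ with $T\cup\{j\}\in\cC_{t-1}(X)$. By Lemma~\ref{lem:levels}, it belongs to $\cC_t(X)$ exactly if it occurs $t$ times with tag $1$ and never with tag $0$. So step 3 retains one copy of each member of $\cC_t(X)$ and nothing else. Consequently, either $|\cC_t(X)|\ge k$ and step 4 raises the alarm, or step 4 does not raise it and array $t$ is correct.

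Finally, concatenate the $n+1$ arrays, sort, and raise the alarm if position $k$ is not blank. All arrays are correct until the alarm is first raised. Hence the alarm is raised if and only if $X$ has at least $k$ uncovered subsets. If it is not raised, the first $k$ positions contain all uncovered subsets of $X$. The scheme accepts if the alarm is not raised and none of these positions holds a unanimous group. By Lemma~\ref{lem:greedy}, it accepts exactly the core stable partitions.

Each goal is called once to compute $X$ and $k$ times for the final tests. Each of the $n$ rounds takes $O(n^3(kn+r))$ lines, and the last stage takes $O(n^4k)$. This gives the stated length. For the second claim, take $k=\lceil2^{n/2}\rceil$.
\end{proof}

\setcounter{example}{0}
\begin{example}[continued]
For $k=2$, we can store $F_1=\{1,2\}$ and $F_2=\{1,3\}$. The partition into singletons has $U(\pi)=\{1,2,3\}$. This group has two uncovered subsets, itself and $\{2,3\}$, so the alarm rejects the partition. The partition $\{\{1,3,4\},\{2\}\}$ has $U(\pi)=\{2,3\}$. The only uncovered subset is $\{2,3\}$, which is not unanimous, so this partition is accepted.
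\end{example}

\paragraph{Pareto optimality and strict core stability}
These concepts assert that an objection does not exist, whereas guesses can only exhibit things that do. We bridge the difference by the census technique \citep{Mah82,Imm88,Sze88}. The scheme is told how many groups in a batch admit an objection, and it guesses objections to that many groups other than $U(\pi)$.

\begin{theorem}\label{thm:census}
Let $G$ be a game and $0\le b\le n$ an integer. Each of Pareto optimality, strict core stability, and core stability is characterised in $G$ by a scheme with guesses that has length $O(n^32^b+n2^{n-b})$ and calls each goal $2^b+1$ times. In particular, each has a 3-CNF encoding, with auxiliary variables, of $O(2^{n/2}(|G|+n^3))$ clauses.
\end{theorem}

\begin{proof}
We define an \emph{objection} to a group $X$ according to the solution concept. For Pareto optimality, it is a partition $\pi'$ with $U(\pi')\subsetneq X$. For the strict core, it is a group $T$ such that $X$ contains every member who does not approve $T$ and some member who does. For the core, it is a unanimous subset of $X$. In each case, an objection can be guessed and verified with $O(n^3)$ lines and one call to each goal. Call $X$ \emph{bad} if it admits an objection. Then $\pi$ is a solution if and only if $U(\pi)$ is not bad.

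Fix a group $B$ of $b$ players. For $Z\subseteq N\setminus B$, let $c(Z)$ be the number of $Y\subseteq B$ for which $Z\cup Y$ is bad. Each of the $b+1$ bits of $c(Z)$ can be computed with $O(2^{n-b})$ lines, by case distinction on the $n-b$ bits of $Z$.

The scheme computes $X=U(\pi)$ and $Z=X\setminus B$. For every $Y\subseteq B$, it guesses an objection to $Z\cup Y$, using separate guesses for different $Y$. Let $e_Y=1$ if this objection is valid and $Y\ne X\cap B$, and let $e_Y=0$ otherwise. The scheme accepts if $\sum_Ye_Y=c(Z)$. Computing the sum takes $O(n2^b)$ lines.

Over all guesses, the largest value of the sum is $c(Z)-1$ if $X$ is bad, and $c(Z)$ otherwise. Hence the scheme is correct. For the last claim, take $b=\lfloor n/2\rfloor$.
\end{proof}

\paragraph{Nash stability and envy-freeness}
We record the upper bound against which Theorem~\ref{thm:nash-lower} is to be measured. For envy-freeness it is the formula of \citet{AHLW15} with $\gamma_i$ factored out. For Nash stability it is a routine variant, for which we claim no novelty.

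\begin{proposition}\label{prop:nash}
In every game $G$, Nash stability and envy-freeness are each characterised by a formula of length at most $n\|G\|$.
\end{proposition}

\begin{proof}
For $j\ne i$, obtain $\alpha_{i,j}$ from $\gamma_i$ by replacing $il$ with $jl$ for every $l\notin\{i,j\}$. Obtain $\beta_{i,j}$ from $\alpha_{i,j}$ by replacing $ij$ with $\top$. Obtain $\beta_{i,i}$ from $\gamma_i$ by replacing every variable with $\bot$.

If $j\in\pi(i)$, then $\alpha_{i,j}$ has the same value as $\gamma_i$. Otherwise it says that $i$ approves $(\pi(j)\setminus\{j\})\cup\{i\}$. The formula $\beta_{i,j}$ says that $i$ approves $\pi(j)\cup\{i\}$, and $\beta_{i,i}$ says that she approves $\{i\}$. Hence
\[
\bigwedge_i\Big(\gamma_i\vee\bigwedge_{j\ne i}\neg\alpha_{i,j}\Big)
\qquad\text{and}\qquad
\bigwedge_i\Big(\gamma_i\vee\bigwedge_{j}\neg\beta_{i,j}\Big)
\]
characterise envy-freeness and Nash stability, respectively.
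\end{proof}

\section{Lower Bounds}

A scheme may be tailored to its game, so it is not enough to defeat each scheme by some game. We draw a game at random and show that each fixed scheme is correct with probability small enough for a union bound over Lemma~\ref{lem:count}.

\paragraph{Core stability}
Let $N$ be the disjoint union of $A$, $B$, and $\{u,z\}$, where $|A|=a\ge2$ and $|B|=b$. Let $\cX$ be the family of subsets of $A$ with $\lfloor a/2\rfloor$ elements, and put $P=|\cX|$ and $M=2^b$. A \emph{cell} is a pair $(X,Y)$ with $X\in\cX$ and $Y\subseteq B$. The $M$ cells with first component $X$ form \emph{box $X$}.

Given a set $R$ of \emph{marked} cells, the game $G_R$ has the goals
\[
\gamma_u=\top,\qquad \gamma_i=iu\vee iz\quad(i\in A),\qquad \gamma_j=jz\quad(j\in B),
\]
and $z$ approves exactly the groups $\{z\}\cup X\cup Y$ with $(X,Y)\in R$. Once the values of its arguments are known, a call can be evaluated by inspecting at most one cell, which is determined by those values. A box is \emph{empty} if it has no marked cell. For $X\in\cX$, let $\pi_X$ consist of the coalition $\{u\}\cup(A\setminus X)$ and singletons.

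\begin{lemma}\label{lem:boxes}
The partition $\pi_X$ is core stable in $G_R$ if and only if box $X$ is empty.
\end{lemma}

\begin{proof}
We have $U(\pi_X)=X\cup B\cup\{z\}$. A unanimous subset of this group does not contain $u$, so it must contain $z$. It is therefore of the form $\{z\}\cup X'\cup Y$ with $(X',Y)\in R$ and $X'\subseteq X$. As $|X'|=|X|$, we have $X'=X$. Conversely, if $(X,Y)\in R$, then $\{z\}\cup X\cup Y$ is a unanimous subset of $U(\pi_X)$.
\end{proof}

\begin{theorem}\label{thm:core-lower}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] For every integer $q\ge1$, there is an $n$-player game in which every deterministic scheme that characterises core stability with at most $q$ calls has length greater than $2^n/(2000n^3q)$.
\item[(ii)] There is an $n$-player game in which every deterministic scheme that characterises core stability has length greater than $2^{n/2}/(45n^{3/2})$.
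\item[(iii)] There is an $n$-player game in which every scheme that characterises core stability, even with guesses, has length greater than $2^{n/3}/(40n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each claim is trivial if its bound is less than $1$, so we assume otherwise. Given $q$, we use the games $G_R$ with $b=\lceil\log(16q)\rceil$ and $a=n-2-b$. Then $16q\le M<32q$ and $2^a>2^n/(128q)$. For the values of $q$ considered below, this gives $a\ge2$ and
\begin{equation}\label{eq:P}
P\ge\frac{2^a}{a+1}>\frac{2^n}{128nq}.
\end{equation}

(i) Mark each cell independently with probability $1/M$. Fix a deterministic scheme with at most $q$ calls, and evaluate it on all the partitions $\pi_X$ in a fixed order. This process adaptively inspects at most $qP$ distinct cells. Let $W$ be the number of them that are marked. Whatever the history, a newly inspected cell is marked with probability $1/M$. Therefore
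\[
\mathbb E[2^W]\le(1+1/M)^{qP}\le e^{P/16}\le2^{P/8},
\]
and Markov's inequality gives $\Pr[W\ge3P/8]\le2^{-P/4}$.

Condition on a complete history with $W<3P/8$. This fixes all $P$ answers of the scheme, while the uninspected cells are still marked independently with probability $1/M$. At most $2qP/M\le P/8$ boxes have more than $M/2$ inspected cells. Hence at least $P/2$ boxes have no known mark and at least $M/2$ uninspected cells. These boxes are empty independently, each with a probability between $(1-1/M)^M\ge1/4$ and $(1-1/M)^{M/2}\le3/4$. By Lemma~\ref{lem:boxes}, all the answers are right with conditional probability at most $(3/4)^{P/2}\le2^{-P/5}$. So the scheme is correct with probability at most $2^{1-P/5}$.

Let $\ell=\lfloor2^n/(2000n^3q)\rfloor$. By~\eqref{eq:P}, we have $P/5>3n^2\ell$. By Lemma~\ref{lem:count}, the probability that some deterministic scheme with at most $\ell$ lines and at most $q$ calls is correct is at most $2^{2n^2\ell+1-P/5}<1$.

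(ii) Apply (i) with $q=\lfloor2^{n/2}/(45n^{3/2})\rfloor$. A correct deterministic scheme of length at most $q$ would have at most $q$ calls. Its length would then exceed $2^n/(2000n^3q)\ge q$, a contradiction.

(iii) Let $q=\lfloor2^{n/3}/(40n)\rfloor$. Independently for each box, leave it empty with probability $1/2$, and otherwise mark one uniformly chosen cell in it. By Hoeffding's inequality, fewer than $P/4$ boxes are empty with probability at most $e^{-P/8}$.

Fix a scheme of length at most $q$. Let $\cF$ be the set of outcomes $R$ that have at least $P/4$ empty boxes and for which the scheme is correct in $G_R$. For $R\in\cF$ and an empty box $X$, fix guesses with which the scheme accepts $\pi_X$. Let $K(R,X)$ be the set of at most $q$ cells inspected in that evaluation. If $R'\in\cF$ agrees with $R$ on $K(R,X)$, then the same guesses lead to acceptance in $G_{R'}$, so box $X$ is empty in $R'$ too.

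Choose $J\subseteq\cX$ by including each box independently with probability $1/(2q)$. Call $X$ \emph{isolated} for $R$ if it is empty, belongs to $J$, and $K(R,X)$ meets no other box of $J$. Each empty box is isolated with probability at least $1/(4q)$. So, for every $R\in\cF$, the expected number of isolated boxes is at least $P/(16q)$. This number never exceeds $P$, and hence it is at least $P/(32q)$ with probability at least $1/(32q)$. By averaging, we can fix $J$ so that the set $\cF'$ of those $R\in\cF$ with at least $P/(32q)$ isolated boxes satisfies $\Pr[\cF']\ge\Pr[\cF]/(32q)$.

Condition on the contents of the boxes outside $J$. If no member of $\cF'$ has these contents, then $\cF'$ has conditional probability $0$. Otherwise fix one such member $R$. Consider any $R'\in\cF$ with the same contents outside $J$, and any box $X$ isolated for $R$. In $R'$, this box is empty or has its mark in $K(R,X)$. Otherwise it would be non-empty although $R'$ agrees with $R$ on $K(R,X)$. The isolated boxes meet this condition independently, each with probability at most $1/2+q/(2M)\le3/4$. It follows that
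\[
\Pr[\cF]\le32q\,(3/4)^{P/(32q)}\le32q\,2^{-P/(80q)}.
\]
From~\eqref{eq:P} and $2^n\ge(40nq)^3$ we get $P>500n^2q^2$. By Lemma~\ref{lem:count}, some scheme of length at most $q$ is correct with probability at most
\[
e^{-P/8}+2^{2n^2q}\cdot32q\cdot2^{-6n^2q}<1.\qedhere
\]
\end{proof}

\paragraph{Pareto optimality}
In the games $G_R$, the players have to be divided between those who name a box and those who name a cell within it. For Pareto optimality, almost all players can serve both purposes. This gives a bound that matches Theorem~\ref{thm:census}.

Let $N$ be the disjoint union of $A$ and $\{u,v,y,z\}$, where $|A|=a=n-4\ge2$. Define $\cX$ and $P$ as before, so that $P\ge2^n/(16n)$. Fix $\cD\subseteq\cX$ with $|\cD|=\lfloor P/2\rfloor$. For a function $f\colon\cD\to\cX$, we define the game $H_f$ by saying when a player approves a group $S$ containing her.
\begin{itemize}
\item Player $u$ approves $S$ if $v\notin S$ and $|S\cap A|=\lfloor a/2\rfloor$.
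\item Player $v$ approves $S$ if $u\notin S$ and $|S\cap A|=\lceil a/2\rceil$.
\item Player $z$ approves $S$ if it contains $u$ or $v$.
\item Player $y$ approves $S$ if it contains both $v$ and $z$.
\item Player $i\in A$ approves $S$ in the following three cases:
\begin{itemize}
\item $S\cap\{u,v,z\}=\{u,z\}$;
\item $S\cap\{u,v,z\}=\{u\}$, $S\cap A\in\cD$, and $i\in f(S\cap A)$;
\item $S\cap\{u,v,z\}=\{v,z\}$, $A\setminus S\in\cD$, and $i\in f(A\setminus S)$.
\end{itemize}
\end{itemize}
No other groups are approved. A call can be evaluated by inspecting $f$ at no more than one point, which is determined by the values of its arguments. For $X\in\cX$, let
\[
\rho_X=\big\{X\cup\{u,z\},\ (A\setminus X)\cup\{v\},\ \{y\}\big\}.
\]

\begin{lemma}\label{lem:image}
The partition $\rho_X$ is Pareto optimal in $H_f$ if and only if $X$ is not a value of $f$.
\end{lemma}

\begin{proof}
The players satisfied in $\rho_X$ are those in $X\cup\{u,v,z\}$. If $f(Y)=X$, then the partition into $Y\cup\{u\}$ and $(A\setminus Y)\cup\{v,y,z\}$ satisfies all of them and also $y$.

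Conversely, suppose that $U(\pi')\subsetneq U(\rho_X)$. Since $u$ and $v$ are satisfied in $\pi'$, they are in different coalitions, and these split $A$ into $Y=\pi'(u)\cap A\in\cX$ and $A\setminus Y$. Since $z$ is satisfied, she is in one of these two coalitions. If she were with $u$, the satisfied players would be exactly those in $Y\cup\{u,v,z\}$, who are no more numerous than in $\rho_X$. So $z$ is with $v$. The satisfied members of $A$ then form the set $f(Y)$ if $Y\in\cD$, and the empty set otherwise. They include the non-empty set $X$. Hence $Y\in\cD$, and $f(Y)=X$ by cardinality.
\end{proof}

\begin{theorem}\label{thm:pareto-lower}
For all integers $n\ge2$ and $q\ge1$, there is an $n$-player game in which every scheme that characterises Pareto optimality with at most $q$ calls, even with guesses, has length greater than $2^n/(2000n^3q)$. Consequently, in some $n$-player game, every scheme that characterises Pareto optimality has length greater than $2^{n/2}/(45n^{3/2})$.
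\end{theorem}

\begin{proof}
Let $\ell=\lfloor2^n/(2000n^3q)\rfloor$. We may assume $\ell\ge1$, which implies $n\ge6$ and $2q\le2^n$. Split $\cD$ into $2q$ parts $\cD_1,\dots,\cD_{2q}$, each with at least
\[
\Big\lfloor\frac P{4q}\Big\rfloor\ge\Big\lfloor\frac{2^n}{64nq}\Big\rfloor\ge31n^2\ell
\]
elements. Choose $f\colon\cD\to\cX$ uniformly at random.

Fix a scheme with at most $q$ calls, and let $\cF$ be the set of functions $f$ for which it is correct in $H_f$. Let $f\in\cF$, and let $X$ be one of the at least $P/2$ members of $\cX$ that $f$ omits. By Lemma~\ref{lem:image}, the scheme accepts $\rho_X$ with some guesses. Fix such guesses, and let $K(f,X)\subseteq\cD$ be the set of at most $q$ points at which $f$ is inspected. If $g\in\cF$ agrees with $f$ on $K(f,X)$, then the same guesses lead to acceptance in $H_g$. So $g$ also omits $X$.

Each set $K(f,X)$ avoids at least half of the parts. Hence there is a part $\cD_j$ that is disjoint from $K(f,X)$ for at least $P/4$ of the omitted $X$. Let $\cF_j$ be the set of $f\in\cF$ for which $\cD_j$ has this property. Then $\cF=\bigcup_j\cF_j$.

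Condition on the values of the random function outside $\cD_j$, and suppose that some $f\in\cF_j$ has these values. This $f$ supplies at least $P/4$ members of $\cX$ that are omitted by every $g\in\cF$ with the same values outside $\cD_j$. The random values on $\cD_j$ avoid all these members with probability at most $(3/4)^{|\cD_j|}$. Therefore $\Pr[\cF_j]\le(3/4)^{|\cD_j|}$, and
\[
\Pr[\cF]\le2q\,(3/4)^{31n^2\ell}\le2^{n-12n^2\ell}<2^{-2n^2\ell}.
\]
By Lemma~\ref{lem:count}, there is an $f$ for which no scheme with at most $\ell$ lines and at most $q$ calls is correct. The last claim follows as in Theorem~\ref{thm:core-lower}(ii).
\end{proof}

\paragraph{Nash stability and envy-freeness}
Our last bound applies to all formulas of $L_N$, however they are constructed, and measures games and formulas by their actual length. We compose a hard function with disjunctions and apply a random restriction, in the manner of \citet{And87}.

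\begin{theorem}\label{thm:nash-lower}
There is a constant $c>0$ with the following property. For all sufficiently large $n$ and all integers $s$ with $2n\le s\le2^{n/10}$, there is an $n$-player game $G$ with $\|G\|\le s$ in which every formula of $L_N$ that characterises Nash stability or envy-freeness has length at least $c\,ns/\log s$.
\end{theorem}

\begin{proof}
Let $k=2\lceil\log s\rceil$ and $m=\lfloor(n-1)/(k+2)\rfloor$. Then $m\ge1$, $m=\Omega(n/\log s)$, and $s/m\ge2(k+2)$. For a Boolean function $h$ of $k$ variables, let $L(h)$ be the least length of a formula for $h$.

Counting formulas in negation normal form shows that at most $(16k)^s$ functions have $L(h)\le s$. On the other hand, at least $2^{\binom{k}{k/2}}\ge2^{s^2/(k+1)}$ monotone functions vanish at the zero vector. For large $n$, one of them therefore has $L(h)>s$. Build this function up from the constant $0$ by adding the terms of its monotone disjunctive normal form one at a time. Each step increases $L$ by at most $k$. Stopping just before $L$ first exceeds $s/m-1$, we obtain a monotone function $h$ with $h(0)=0$ and
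\[
\frac s{2m}\le\frac sm-1-k\le L(h)\le\frac sm-1.
\]

Take a player $z$ and disjoint groups $Y_0,\dots,Y_{k+1}$, each consisting of $m$ other players. Put $\eta_t=\bigvee_{y\in Y_t}zy$. Using a shortest formula for $h$, let
\[
\gamma_z=\eta_0\wedge h(\eta_1,\dots,\eta_k),
\]
and let all other goals be $\top$. Then $\|G\|=m(L(h)+1)\le s$.

Choose representatives $y_t\in Y_t$. For $x\in\{0,1\}^k$, let $\pi_x$ consist of singletons and the coalition
\[
S_x=\{y_0,y_{k+1}\}\cup\{y_t:1\le t\le k,\ x_t=1\}.
\]
Only $z$ is unsatisfied in $\pi_x$. She does not approve being alone or joining a singleton, because of the conjunct $\eta_0$ and because $h(0)=0$. She approves $S_x\cup\{z\}$ exactly if $h(x)=1$. She also approves taking the place of $y_{k+1}$ exactly if $h(x)=1$. If $h(x)=0$, then by monotonicity she does not approve taking the place of any member of $S_x$. So Nash stability and envy-freeness of $\pi_x$ are both equivalent to $h(x)=0$.

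Let $\varphi$ characterise either concept. Replace each variable $y_ty_{t'}$ between two representatives by $x_t\wedge x_{t'}$, reading $x_0$ and $x_{k+1}$ as $\top$. Replace all other variables by $\bot$. The resulting formula computes $\neg h$. If the representatives are chosen uniformly and independently, each variable of $L_N$ joins two representatives with probability at most $1/m^2$. So the expected length of the resulting formula is at most $2\|\varphi\|/m^2$. Hence
\[
\|\varphi\|\ge\frac{m^2L(h)}2\ge\frac{ms}4=\Omega\Big(\frac{ns}{\log s}\Big).\qedhere
\]
\end{proof}

\section{Related Work and Conclusions}

The games, the logic, and the use of substitution are due to \citet{AHLW15}; our references are to the arXiv version. \citet{Pet16} showed that finding a core stable partition of a Boolean hedonic game is $\mathsf{FNP}$-hard. \citet{Pet17} proved that non-emptiness of the strict core is $\Sigma_2^p$-complete, and noted that this is evidence against a polynomial characterisation. These results do not determine a rate of exponential growth. The CNF encodings of arbitrary Boolean functions studied by \citet{KPS26} are measured by their number of clauses, which may be arbitrarily wide. The clauses in our encodings have width at most three.

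Technically, the closest work concerns data structures for Boolean matrix--vector multiplication. \citet{LW17} greedily store all-zero submatrices that cover many new entries, and Lemma~\ref{lem:greedy} carries this idea over to the subsets of $N$. \citet{CKL18} prove nearly matching bounds on stored bits and probes for the matrix problem. Like Theorem~\ref{thm:core-lower}(i), their lower bound hides a few marks in disjoint blocks. In the cell probe model, however, computation is free. A scheme has to pay for finding the uncovered groups, and Theorem~\ref{thm:core-upper} shows that this costs only a polynomial factor. The level-by-level enumeration is in the spirit of \citet{AS94}. The proof uses only a membership test for the unanimous groups. It therefore also shows that the upward closure of any $n$-variable function of circuit size $s$ has circuit size $O(2^{n/2}(s+n^5))$.

Circuits that beat exhaustive search by consulting stored tables in batches were given for function inversion and compression problems by \citet{MP24} and \citet{HIW24}. The proofs of Theorems~\ref{thm:core-lower}(iii) and~\ref{thm:pareto-lower} adapt the compression arguments used against function inversion with advice \citep{Yao90,DTT10}. Here they are applied to certificates that a preimage does not exist.

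Our upper bounds concern the size of a characterisation and not the time needed to find it. We obtain the stored groups and the census table by exhaustive search, and we claim no faster algorithm for computing a solution.

Three questions remain open here. First, with auxiliary variables, the best base of the exponent for core schemes lies between $2^{1/3}$ and $2^{1/2}$, and we have no matching lower bound for the strict core. Second, Theorem~\ref{thm:core-upper} relies on shared subformulas, and we do not know whether base $\sqrt2$ can be attained by formulas written out in full. Third, a factor $\log s$ separates Proposition~\ref{prop:nash} from Theorem~\ref{thm:nash-lower}.

\begin{thebibliography}{99}

\bibitem[Agrawal and Srikant(1994)]{AS94}
R.~Agrawal and R.~Srikant.
\newblock Fast algorithms for mining association rules in large databases.
\newblock In \emph{Proceedings of VLDB}, 1994.

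\bibitem[Andreev(1987)]{And87}
A.~E. Andreev.
\newblock On a method for obtaining more than quadratic effective lower bounds for the complexity of $\pi$-schemes.
\newblock \emph{Moscow University Mathematics Bulletin}, 42(1), 1987.

\bibitem[Aziz et~al.(2015)]{AHLW15}
H.~Aziz, P.~Harrenstein, J.~Lang, and M.~Wooldridge.
\newblock Boolean hedonic games.
\newblock arXiv:1509.07062, 2015. A later version appeared in \emph{Proceedings of KR}, 2016.

\bibitem[Batcher(1968)]{Bat68}
K.~E. Batcher.
\newblock Sorting networks and their applications.
\newblock In \emph{Proceedings of the AFIPS Spring Joint Computer Conference}, 1968.

\bibitem[Chakraborty et~al.(2018)]{CKL18}
D.~Chakraborty, L.~Kamma, and K.~G. Larsen.
\newblock Tight cell probe bounds for succinct Boolean matrix-vector multiplication.
\newblock In \emph{Proceedings of STOC}, 2018. arXiv:1711.04467.

\bibitem[De et~al.(2010)]{DTT10}
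A.~De, L.~Trevisan, and M.~Tulsiani.
\newblock Time space tradeoffs for attacks against one-way functions and PRGs.
\newblock In \emph{Proceedings of CRYPTO}, 2010.

\bibitem[Hirahara et~al.(2024)]{HIW24}
S.~Hirahara, R.~Ilango, and R.~R. Williams.
\newblock Beating brute force for compression problems.
\newblock In \emph{Proceedings of STOC}, 2024.

\bibitem[Immerman(1988)]{Imm88}
N.~Immerman.
\newblock Nondeterministic space is closed under complementation.
\newblock \emph{SIAM Journal on Computing}, 17(5):935--938, 1988.

\bibitem[Krapivin et~al.(2026)]{KPS26}
A.~Krapivin, B.~Przybocki, and B.~Subercaseaux.
\newblock The CNF encoding complexity of Boolean functions.
\newblock arXiv:2611.05614, 2026.

\bibitem[Larsen and Williams(2017)]{LW17}
K.~G. Larsen and R.~R. Williams.
\newblock Faster online matrix-vector multiplication.
\newblock In \emph{Proceedings of SODA}, 2017.

\bibitem[Mahaney(1982)]{Mah82}
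S.~R. Mahaney.
\newblock Sparse complete sets for NP: Solution of a conjecture of Berman and Hartmanis.
\newblock \emph{Journal of Computer and System Sciences}, 25(2):130--143, 1982.

\bibitem[Mazor and Pass(2024)]{MP24}
N.~Mazor and R.~Pass.
\newblock The non-uniform perebor conjecture for time-bounded Kolmogorov complexity is false.
\newblock In \emph{Proceedings of ITCS}, 2024.

\bibitem[Peters(2016)]{Pet16}
D.~Peters.
\newblock Complexity of hedonic games with dichotomous preferences.
\newblock In \emph{Proceedings of AAAI}, pages 579--585, 2016.

\bibitem[Peters(2017)]{Pet17}
D.~Peters.
\newblock Precise complexity of the core in dichotomous and additive hedonic games.
\newblock In \emph{Proceedings of ADT}, 2017. arXiv:1509.02333.

\bibitem[Szelepcs\'enyi(1988)]{Sze88}
R.~Szelepcs\'enyi.
\newblock The method of forced enumeration for nondeterministic automata.
\newblock \emph{Acta Informatica}, 26(3):279--284, 1988.

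\bibitem[Tseitin(1968)]{Tse68}
G.~S. Tseitin.
\newblock On the complexity of derivation in propositional calculus.
\newblock In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, 1968.

\bibitem[Yao(1990)]{Yao90}
A.~C.-C. Yao.
\newblock Coherent functions and program checkers.
\newblock In \emph{Proceedings of STOC}, 1990.

\end{thebibliography}
\end{document}
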